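\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\sgn}{sgn}

\title{No Choice of Step-Sizes Accelerates Forward Stagewise Regression or Confidence-Rated AdaBoost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Freund, Grigas and Mazumder identified AdaBoost and Forward Stagewise Regression with Mirror Descent and derived $O(1/\sqrt k)$ guarantees for suitable step-sizes. We ask whether other step-sizes can do better when the number of base models is fixed and the steps may be chosen with complete knowledge of the data. For regression with $p$ standardized predictors we determine the best possible worst-case rate for every $p$. It is $\Theta(1/k)$ for $p=3$ and $\Theta(1/\sqrt k)$ for all $p\ge4$. Any three-predictor problem with condition number $\kappa$ can be solved exactly in $O(\sqrt\kappa)$ iterations, while one redundant fourth predictor can force $\Omega(\kappa)$ iterations per digit on every step-size sequence. For AdaBoost on $m$ examples, five confidence-rated classifiers force the rate $\sqrt{\ln(m)/k}$ on every step-size sequence. For binary classifiers we prove a weaker, exponential lower bound.
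\end{abstract}

\section{Introduction}
A boosting iteration makes two decisions. It selects a base model by a greedy rule, and it chooses how far to move that model's coefficient. Freund, Grigas and Mazumder \cite{FGM13} treat the second decision as a free parameter. They show that AdaBoost and Forward Stagewise Regression are instances of Mirror Descent for any step-size sequence, and they give sequences that reduce the duality gap of the former, and the largest residual correlation of the latter, at the rate $1/\sqrt k$.

This rate is optimal when there are more than $k$ base models. But boosting is often run for far more iterations than there are base models, and then the usual lower bounds say nothing. Long steps are known to accelerate other simple methods, including cyclic coordinate descent \cite{Young} and gradient descent \cite{AP}. We therefore ask: \emph{with a fixed number of base models, how fast can boosting be made by the best step-sizes for the data at hand?}

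We put no restriction on the step-sizes. They may be arbitrarily long, increase the loss, and be planned with full knowledge of the data. If the base models could be chosen just as freely, one iteration per coefficient would solve the problem. We show that the greedy rule alone cancels this freedom, and that in regression it does so as soon as there are four predictors.

\subsection*{Related Work, and Contributions}

\noindent\textbf{AdaBoost and Lower Bounds:} The lower bounds of Freund \cite{Freund}, Klein and Young \cite{KY}, and Alon et al.\ \cite{AGHM} apply to wide classes of algorithms, and use a number of classifiers that grows with $k$. Mukherjee, Rudin and Schapire \cite{MRS} give small hard instances. Their argument bounds each step by using that the loss does not increase, so it does not cover arbitrary step-sizes.

Theorem \ref{ada} gives one data set with five confidence-rated classifiers on which every step-size sequence needs $\Omega(\ln(m)/(\rho^*)^2)$ iterations to separate the data, where $\rho^*$ is the maximum margin. The guarantees of \cite{FGM13}, which cover such classifiers, are therefore tight for the edge, the margin, and the gradient of the log-exponential loss. For binary classifiers, Theorem \ref{binary} gives a bound of order $1/\rho^*$ that is exponential in the number of classifiers. We do not determine the correct power of $\rho^*$ in that case.\medskip

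\noindent\textbf{Forward Stagewise Regression and Lower Bounds:} With standardized predictors this method is Gauss--Southwell coordinate descent on a quadratic, and line-search needs $O(\kappa)$ iterations per digit for fixed $p$ \cite{FGM17,Nutini}. The oracle bound of Nemirovsky and Yudin \cite{NY} needs growing dimension. Lower bounds for matching pursuit and related greedy methods concern particular step-size rules \cite{KS,Berna}. Recent lower bounds for gradient descent \cite{MC,JH} cover all predetermined schedules, but they construct the hard function after the schedule has been fixed. We know of no earlier result showing that the $1/\sqrt k$ rate, or the linear dependence on $\kappa$, is unavoidable for all step-sizes in bounded dimension.

Let $V_p(k)$ be the smallest maximum correlation that can be reached in $k$ iterations on the worst problem with $p$ predictors (see \eqref{V}). Theorem \ref{main} states that
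\[
V_2(k)=0\ \ (k\ge2),\qquad V_3(k)=\Theta(1/k),\qquad V_p(k)=\Theta(1/\sqrt k)\ \ (p\ge4).
\]
The obstruction is not confined to one example. It is present in every design of rank at least four whose predictors are well separated and close to a plane (Theorem \ref{planar}). Three predictors escape it because suitably long steps act on the residuals as parallel transport around a spherical triangle (Theorem \ref{three}).

\subsection{Notation}
Subscripts denote coordinates of vectors and columns of matrices, and superscripts index iterates. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $e_j$ for the $j$th unit vector, and $P_U$ for the orthogonal projection onto a subspace $U$. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. Relative entropy is denoted by $\mathrm{KL}$.

\section{Boosting with Arbitrary Step-Sizes: A Brief Review}
For classification, let $A\in[-1,1]^{m\times n}$ have entries $A_{ij}=y_ih_j(x_i)$. The classifiers $h_j$ are called confidence-rated in general, and binary if all entries are $\pm1$. As in \cite{FGM13}, the negative of each classifier is also available. Define
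\[
L(\lambda)=\ln\Big(\frac1m\sum_{i}e^{-(A\lambda)_i}\Big),\qquad
w(\lambda)_i=\frac{e^{-(A\lambda)_i}}{\sum_l e^{-(A\lambda)_l}},\qquad f(w)=\|A^Tw\|_\infty .
\]
The edge of column $j$ is $w^TA_j$, and $f(w(\lambda))=\|\nabla L(\lambda)\|_\infty$. The maximum margin $\rho^*=\max_{\|\lambda\|_1\le1}\min_i(A\lambda)_i$ equals the minimum of $f$ over all distributions. AdaBoost starts at $\hat\lambda^0=0$ and, with $w^k=w(\hat\lambda^k)$, iterates
\begin{equation}\label{adaiter}
j_k\in\arg\max_j|(w^k)^TA_j|,\qquad \hat\lambda^{k+1}=\hat\lambda^k+\alpha_k\sgn\big((w^k)^TA_{j_k}\big)e_{j_k}.
\end{equation}

For regression, let $X$ have $p$ columns of unit length, and put $c_j(r)=X_j^Tr$ and $f(r)=\|X^Tr\|_\infty$. Forward Stagewise Regression starts at the residual $r^0=y$ and iterates
\begin{equation}\label{fsiter}
j_k\in\arg\max_j|c_j(r^k)|,\qquad r^{k+1}=r^k-\varepsilon_k\sgn\big(c_{j_k}(r^k)\big)X_{j_k}.
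\end{equation}
The part of $y$ orthogonal to the predictors plays no role. We therefore work inside the column space of $X$ and assume $\|y\|=1$. Then $\|r^k\|$ is the distance between the current fit and the least-squares fit.

\begin{theorem}[Known guarantees \cite{FGM13}]\label{known}
AdaBoost with $\alpha_0=\dots=\alpha_{k-1}=\sqrt{2\ln(m)/k}$ satisfies
\[
\min_{i<k}f(w^i)-\frac{\min_l(A\hat\lambda^k)_l}{\sum_{i<k}\alpha_i}\le\sqrt{\frac{2\ln m}{k}} .
\]
Forward Stagewise Regression with $\varepsilon_i=f(r^i)$ satisfies $\min_{i\le k}f(r^i)\le1/\sqrt{k+1}$.
\end{theorem}

A \emph{run} is any sequence obeying \eqref{adaiter} or \eqref{fsiter}, with arbitrary real step-sizes and arbitrary tie-breaking. Define
\begin{equation}\label{V}
V_p(k)=\sup_{X,\,y}\ \inf_{\text{runs}}\ \min_{i\le k}f(r^i).
\end{equation}
Our lower bounds hold for all runs. Our upper bounds use only nonnegative step-sizes and hold however ties are broken.

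\section{AdaBoost with Arbitrary Step-Sizes}
The mechanism behind all the lower bounds is the same. After a large overshoot, the best base model is the negative of the one just used, so the run stays on the same coordinate line. It can leave that line only from a bounded segment. The task is to show that these segments cannot be made to grow over many iterations.

\subsection{Five Classifiers Force the Mirror Descent Rate}
\begin{theorem}[Lower bound for AdaBoost]\label{ada}
Let $m\ge200$ and $k\ge\ln m$. There is $A\in[-1,1]^{m\times5}$ with $\rho^*\ge\frac1{150}\sqrt{\ln(m)/k}$ such that every run satisfies
\[
f(w^i)\ge\tfrac32\rho^*\quad\text{and}\quad\min_l(A\hat\lambda^i)_l\le0\qquad(0\le i\le k).
\]
If the fifth column is deleted, the data are not separable and every run satisfies $\|\nabla L(\hat\lambda^i)\|_\infty\ge\frac1{100}\sqrt{\ln(m)/k}$ for $0\le i\le k$.
\end{theorem}

\begin{proof}
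\emph{The data.} Put $\tau=\sqrt{\ln(m)/(80k)}$ and $\delta=\tanh\tau$, so that $0.99\tau\le\delta\le\tau<1/8$. Let
\[
a_1=(2,1),\quad a_2=(1,2),\quad a_3=(-1,2),\quad a_4=(-2,1),\qquad (b_1,\dots,b_4)=(2\delta,2\delta,0,0).
\]
Choose $q\in\{1,2,3,4\}$ so that $4$ divides $m-q$. For each $s\in\{\pm1\}^2$ take $(m-q)/4$ \emph{common} rows, with entry $(s^Ta_j+b_j)/4$ in column $j\le4$ and $0$ in column $5$. The other $q$ rows are \emph{rare} and equal $(0,0,0,0,\delta/8)$.

Since $a_1+a_2-3a_3+3a_4=0$, the vector $(1,1,-3,3,8)/16$ has margin $\delta/16$ on every row. Now put half of the weight on the rare rows, and half on the common rows in such a way that $s$ has conditional mean $(-\delta/2,-\delta/2)$. All five edges then have absolute value $\delta/16$. Hence $\rho^*=\delta/16\ge\frac1{150}\sqrt{\ln(m)/k}$.

Consider a run for as long as it has not used column $5$. Set
\[
u=-\tfrac14\sum_{j\le4}\hat\lambda_ja_j\in\mathbb R^2,\qquad v=\tfrac\delta2(\hat\lambda_1+\hat\lambda_2),\qquad g=(\tanh u_1,\tanh u_2).
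\]
The mean exponential loss of the common rows is $Z=e^{-v}\cosh u_1\cosh u_2$. If $B$ is their total weight, column $j\le4$ has edge $Bc_j/4$, where $c_j=g^Ta_j+b_j$. Since $c_1+c_2-3c_3+3c_4=4\delta$, we have
\begin{equation}\label{edgefloor}
\max_j|c_j|\ge\delta/2 .
\end{equation}

\emph{An invariant.} Define
\[
D_1=-u_1+2u_2+4\tau,\quad D_2=-2u_1+u_2-4\tau,\quad D_3=-2u_1-u_2,\quad D_4=-u_1-2u_2 .
\]
Extend $a_j$, $c_j$ and $D_j$ to indices modulo $8$ by changing sign under $j\mapsto j+4$. The linear part of $D_j$ is $a_{j+2}^Tu$, and $a_{j+2}\perp a_j$. Thus a step on column $j$ does not change $D_j$. Direct computation gives
\[
\begin{array}{c|cccc}
j&1&2&3&4\\\hline
c_{j+1}-c_j&g_2-g_1&-2(g_1+\delta)&-(g_1+g_2)&-2(g_2+\delta)\\
D_j+D_{j+1}&3(u_2-u_1)&-4(u_1+\tau)&-3(u_1+u_2)&-4(u_2+\tau)
\end{array}
\]
The two rows have the same signs, because $\tanh$ is odd and increasing. Also, $a_j=\beta_ja_{j-1}+\gamma_ja_{j+1}$, where $\{\beta_j,\gamma_j\}=\{3/5,4/5\}$ and the coefficients depend only on the parity of $j$. Among any three consecutive $D_j$, at most two have a constant term, so
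\begin{equation}\label{threeterm}
|D_j-\beta_jD_{j-1}-\gamma_jD_{j+1}|\le8\tau .
\end{equation}

We claim that if $c_j$ is the largest of the eight values and $|D_j|>10\tau$, then $|D_l|\ge|D_j|$ for all $l$. By the table, $D_{j-1}+D_j\ge0\ge D_j+D_{j+1}$. Suppose $D_j=D>10\tau$. Then $D_{j+1}\le-D$, and \eqref{threeterm} at $j$ and at $j+1$ gives
\[
\beta_jD_{j-1}\ge D+\tfrac35D-8\tau\ge\tfrac45D,\qquad \gamma_{j+1}D_{j+2}\le-D-\tfrac35D+8\tau\le-\tfrac45D .
\]
So $D_{j-1}\ge D$ and $D_{j+2}\le-D$, which covers all indices modulo $4$. If $D_j<-10\tau$, apply the same argument to the sequence $D'_{j+t}=-D_{j-t}$. This proves the claim.

Initially all $|D_j|\le4\tau$. Since $D_{j_i}(u^{i+1})=D_{j_i}(u^i)$, the claim shows by induction that $|D_{j_i}(u^i)|\le10\tau$ for all $i$. When the run changes columns, we therefore have $|a_l^Tu|\le14\tau$ for two non-parallel vectors $a_l$. Their Gram matrix has smallest eigenvalue at least $1$, so $\|u\|\le20\tau$ at that iterate.

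\emph{The loss.} Let $1\le i\le k$, and split the first $i$ iterations into maximal blocks that use a single column. A net coefficient change $t$ in a block moves $u$ by $\sqrt5|t|/4$ and $v$ by at most $\delta|t|/2$. There are at most $i-1$ changes of column, so $v^i\le\delta\big(40\tau(i-1)+\|u^i\|\big)$. Convexity gives $\ln\cosh x\ge\delta(|x|-\tau)$, and hence
\[
\ln Z^i\ge-40\tau^2i\ge-\tfrac12\ln m .
\]
The common rows thus have total loss at least $(m-4)/\sqrt m\ge3q$, while each rare row has loss $1$. So $B\ge3/4$, and this also holds at $i=0$. By \eqref{edgefloor}, one of the first four columns has absolute edge at least $3\delta/32=\frac32\rho^*$. Column $5$ has edge at most $\delta/32$. By induction it is not selected at any iteration $i\le k$, and the rare rows keep margin $0$. Without column $5$ the rare rows vanish, and the same bound on the edge applies.
\end{proof}

In the separable instance, the edge and the margin are each suboptimal by $\Omega(\sqrt{\ln(m)/k})$. Thus neither half of the duality gap in Theorem \ref{known} can be improved by more than a constant factor through the step-sizes.

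\subsection{Binary Classifiers Force Exponentially Many Iterations}
The construction above uses four well-separated columns that nearly lie in a plane. It has no direct binary counterpart, because any three pairwise non-parallel sign vectors are linearly independent. The following weaker bound does hold.

\begin{theorem}[Lower bound for binary classifiers]\label{binary}
For each $N\ge10$ there are separable data with $8N$ binary classifiers, $O(N^2)$ examples and $\rho^*=1/(2^{N+1}-2)$, on which every run satisfies $L(\hat\lambda^k)\ge-1/128$ whenever $k+1\le1/(256\rho^*)$.
\end{theorem}

\begin{proof}
As in \cite{MRS}, start from a triangular matrix. Take it to be $N\times N$, with $1$ on the diagonal, $-1$ below and $0$ above. A margin $\rho>0$ requires $\lambda_i\ge2^{i-1}\rho$, with equality feasible, so the maximum margin is $1/(2^N-1)$. Replace each nonzero entry by a constant $2\times2$ block, and each zero by $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. This preserves the maximum margin. Let $\bar w$ be a distribution minimizing $f$, and repeat row $i$ exactly $\lfloor512N\bar w_i\rfloor+1$ times, dividing its weight evenly. Call the resulting sign matrix $S$. It has at most $514N$ rows, so $\bar w$ is now at most $257/256$ times the uniform distribution.

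Let $\omega_1,\dots,\omega_{2N}$ be pairwise independent and uniform on four symbols, on a uniform sample space of size $O(N)$. Pairwise non-proportional linear forms over $\mathbb F_4$ will do. Index the rows of $A$ by a row $i$ of $S$ and a sample point, and its columns by a column $j$ of $S$ and a symbol $a$. The entry is $-S_{ij}$ if $\omega_j=a$, and $S_{ij}$ otherwise. Averaging over either $a$ or the sample point gives $S_{ij}/2$. So $\rho^*$ has the stated value, and the product $w^*$ of $\bar w$ with the uniform distribution satisfies $f(w^*)=\rho^*$. Moreover $\mathrm{KL}(w^*\|w^0)\le1/256$, and the entrywise product of two distinct columns has $w^*$-mean at most $1/4$ in absolute value.

Suppose that $L(z)\le0$ and $\|z\|_1\le1/(256\rho^*)$. The identity
\[
\mathrm{KL}(w^*\|w(z))=\mathrm{KL}(w^*\|w^0)+(w^*)^TAz+L(z)
\]
gives both $L(z)\ge-1/128$ and $\mathrm{KL}(w^*\|w(z))\le1/128$. By Pinsker's inequality, $\|w(z)-w^*\|_1\le1/8$. Under $w(z)$, all edges are then at most $1/4$, and all the means of products at most $3/8$, in absolute value.

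Let $z^k$ minimize $L$ on the line $\hat\lambda^k+\mathbb Re_{j_k}$. For binary columns,
\[
\min_tL(\lambda+te_j)=L(\lambda)+\tfrac12\ln\big(1-(w(\lambda)^TA_j)^2\big).
\]
So the greedy rule selects the coordinate line with the lowest minimum. The previous line is one of the candidates, whence $L(z^{k+1})\le L(z^k)\le0$.

We show by induction that $\|z^k\|_1\le k+1$ in the stated range. The edges at $0$ are at most $1/4$, so $\|z^0\|_1\le1$. Write $\hat\lambda^{k+1}=z^k+te_{j_k}$ and $\theta=\tanh t$. Column $j_k$ has edge $0$ at $z^k$, so $w^{k+1}_i=w(z^k)_i(1-\theta A_{ij_k})$. Under $w^{k+1}$, column $j_k$ has absolute edge $|\theta|$, and any other column has absolute edge at most $1/4+3|\theta|/8$. If the column does not change, then $z^{k+1}=z^k$. If it does, both of these numbers are at most $2/5$, and $\|z^{k+1}-z^k\|_1\le2\tanh^{-1}(2/5)<1$. This completes the induction, and $L(\hat\lambda^k)\ge L(z^k)\ge-1/128$.
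\end{proof}

Line-search reduces $L$ by a constant in $O((\rho^*)^{-2})$ iterations. We leave open whether $O(\ln(1/\rho^*))$ binary classifiers can force that many iterations on all runs.

\section{Forward Stagewise Regression with Arbitrary Step-Sizes}
We say that the index $j$ is \emph{greedy} at $r$ if $|c_j(r)|=f(r)$, and that the signed column $\pm X_j$ is greedy if $\pm c_j(r)=f(r)$. The \emph{coherence} of $X$ is $\max_{i\ne j}|X_i^TX_j|$.

Iteration $k$ moves along the line $r^k+\mathbb RX_{j_k}$. Let $z^k$ be the point of this line nearest to the origin, and put
\[
\Phi_k=\|z^k\|^2=\|r^k\|^2-f(r^k)^2,\qquad \Delta_k=\Phi_k-\Phi_{k+1}.
\]
When studying one iteration we abbreviate
\begin{equation}\label{abbr}
r=r^{k+1},\quad j=j_k,\quad j'=j_{k+1},\quad f=f(r),\quad c_i=c_i(r),\quad g_k=f-|c_j| .
\end{equation}
We call the iteration a \emph{switch} if $j'\ne j$. The next lemma rests on the known fact that, for standardized predictors, the greedy rule also selects the best line-search \cite{FGM17,Nutini}.

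\begin{lemma}\label{mono}
In every run, $z^k=r-c_jX_j$, $z^{k+1}=r-c_{j'}X_{j'}$, and
\[
\Delta_k=f^2-c_j^2\ge g_kf\ge g_k^2 .
\]
In particular, $\Phi_k\le1$ and $\sum_kg_k^2\le1$. If the coherence is at most $\mu<1$, then $\|r\|^2\le2\Phi_k/(1-\mu)$ at every switch.
\end{lemma}
\begin{proof}
The point $r$ lies on both lines, which gives the identities. At a switch, $2c_j^2\le c_j^2+c_{j'}^2\le(1+\mu)\|r\|^2$, and $\Phi_k=\|r\|^2-c_j^2$.
\end{proof}

\subsection{Nearly Planar Designs Cannot Be Accelerated}
Call $X$ \emph{$(\mu,\delta)$-planar} if $p\ge3$, the coherence is at most $\mu<1$, and every column is within distance $\delta$ of some fixed two-dimensional subspace $U$ of the column space. The last condition always holds with $\delta=\sigma_3(X)$. In this subsection, $C$ and $O(\cdot)$ denote constants depending only on $\mu$, and we assume $\delta\le\delta_0(\mu)$.

Let $a_j$ be $P_UX_j$ scaled to unit length. Then $\|X_j-a_j\|\le2\delta$, and $|a_i^Ta_j|\le(1+\mu)/2$ for $i\ne j$. In particular $p\le C$. Reorder the columns and change their signs so that $a_1,\dots,a_p,-a_1,\dots,-a_p$ are in cyclic order. Read indices modulo $2p$, with $X_{j+p}=-X_j$ and $a_{j+p}=-a_j$.

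At a switch, choose the representatives of $j$ and $j'$ so that $c_{j'}=f$ and $c_j=f-g_k\ge0$. The switch is \emph{adjacent} if $j'=j\pm1$. With $u=P_Ur$, Lemma \ref{geometry} shows that
\begin{equation}\label{switch}
\|u\|\le C(f+\delta\|r\|),\qquad\text{and}\qquad f\le C(g_k+\delta\|r\|)\ \text{ if the switch is not adjacent.}
\end{equation}

\begin{theorem}[Lower bound for every response]\label{planar}
Let $X$ be $(\mu,\delta)$-planar. There is a subspace $W\subseteq U^\perp$ such that, for every unit $y$, every run and every $k$,
\[
\|r^k\|\ge\|P_Wy\|-C\delta\sqrt k .
\]
If $p$ is even, then $W=U^\perp$. If $p$ is odd, then $W$ has codimension at most one in $U^\perp$.
\end{theorem}

\begin{proof}
We attach to each column a linear functional that barely changes at a switch. Let $v\in U^\perp$, $s\in\mathbb R$ and $h_j=v^TX_j$. Let $b_j$ be $a_j$ rotated by $90^\circ$ in $U$. Define
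\[
\xi_1=-h_1a_1+sb_1,\qquad \xi_{j+1}=\xi_j+t_j(a_{j+1}-a_j),\qquad t_j=-\frac{h_{j+1}+a_{j+1}^T\xi_j}{1-a_j^Ta_{j+1}}
\]
for $1\le j\le p$. Then $a_j^T\xi_j=-h_j$, and $\|\xi_j\|$ and $|t_j|$ are at most $C(\delta\|v\|+|s|)$. Since $a_{p+1}=-a_1$ and $h_{p+1}=-h_1$, the difference $\xi_{p+1}-\xi_1$ is a multiple of $b_1$. It is linear in $(v,s)$. If $v=0$, then $\xi_j=(-1)^{j-1}sb_j$, because $b_j+b_{j+1}$ is parallel to $a_{j+1}-a_j$. Therefore
\[
\xi_{p+1}-\xi_1=\big(\ell(v)-(1+(-1)^p)s\big)b_1
\]
for a linear functional $\ell$ with $|\ell(v)|\le C\delta\|v\|$. For even $p$, take $W=U^\perp$ and $s=\ell(v)/2$. For odd $p$, take $W=\ker\ell$ and $s=0$. In both cases $\xi_{p+1}=\xi_1$ for all $v\in W$, and we extend by $\xi_{j+p}=\xi_j$.

We may assume $P_Wy\ne0$. Take $v=P_Wy/\|P_Wy\|$, and put
\[
\nu_j=v+\xi_j,\qquad N_k=\nu_{j_k}^Tz^k .
\]
Note that $\nu_j^TX_j=\xi_j^T(X_j-a_j)=O(\delta^2)$. The number $N_k$ changes only at switches. There $\|r\|\le C$ by Lemma \ref{mono}, and
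\[
N_{k+1}-N_k=u^T(\xi_{j'}-\xi_j)+O(\delta^2).
\]
At an adjacent switch, $\xi_{j'}-\xi_j$ is an $O(\delta)$ multiple of $a_{j'}-a_j$, and $u^T(a_{j'}-a_j)=g_k+O(\delta)$. At any other switch, $\|u\|\le C(g_k+\delta)$ by \eqref{switch}. In both cases $|N_{k+1}-N_k|\le C\delta(g_k+\delta)$. Since $\sum g_k^2\le1$, the Cauchy--Schwarz inequality gives
\[
|N_k-N_0|\le C\delta\sqrt k+C\delta^2k .
\]
Finally, $N_0\ge\|P_Wy\|-C\delta$ and $N_k\le\|z^k\|+C\delta\le\|r^k\|+C\delta$. This proves the bound for $1\le k\le\delta^{-2}$. For other $k$ it is trivial.
\end{proof}

If $X$ has rank at least four, then $W\ne\{0\}$. So on every such design, some response requires $\Omega(\sigma_3(X)^{-2})$ iterations to halve the error, with a constant depending only on the coherence. For even $p$ the slow rate persists forever.

\begin{theorem}[Lower bound at every accuracy]\label{even}
Let $X$ be $(\mu,\delta)$-planar with $p$ even, and let $y\perp U$. Then every run satisfies $\|r^k\|^2\ge(1-C\delta^2)^{k+1}$ for all $k\ge0$.
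\end{theorem}

\begin{proof}
\emph{A family of planes.} Let $R_j$ be the reflection with normal $X_{j+1}-X_j$. It exchanges $X_j$ and $X_{j+1}$, and $R_{j+p}=R_j$. The product $T=R_p\cdots R_1$ has determinant $1$ and maps $X_1$ to $-X_1$. Its restriction to $X_1^\perp$ is orthogonal with determinant $-1$, so $Td=-d$ for some unit vector $d\perp X_1$.

The same product formed from the $a_j$ fixes $U^\perp$ and acts on $U$ as a rotation taking $a_1$ to $-a_1$. It therefore equals $I-2P_U$. It is within $C\delta$ of $T$, so $\|P_{U^\perp}d\|\le C\delta$. Define $U_1=\operatorname{span}(X_1,d)$, $U_{j+1}=R_jU_j$ and $P_j=P_{U_j}$. Since $TU_1=U_1$, and each $R_j$ is within $C\delta$ of a reflection preserving $U$, we have
\[
X_j\in U_j,\qquad U_{j+p}=U_j,\qquad \|P_j-P_U\|\le C\delta .
\]
Put $\Psi_k=\|P_{j_k}z^k\|^2$. Both $\Psi_k$ and $\Phi_k$ change only at switches, where
\[
\Psi_{k+1}=\Psi_k-\Delta_k+E,\qquad E=\|P_{j'}r\|^2-\|P_jr\|^2 .
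\]

\emph{Large switches.} Suppose $f\ge M\delta\|r\|$, where $M$ is a large constant. We claim that $|E|\le C\delta g_k\|r\|$, with $C$ independent of $M$. At an adjacent switch, one of the reflections, say $R$, exchanges $X_j$ with $X_{j'}$ and $U_j$ with $U_{j'}$. Then
\[
E=\|(I-P_j)r\|^2-\|(I-P_j)Rr\|^2,\qquad r-Rr=\frac{2g_k(X_{j'}-X_j)}{\|X_{j'}-X_j\|^2}.
\]
The claim follows from $\|(I-P_j)(X_{j'}-X_j)\|\le C\delta$. At any other switch, \eqref{switch} gives $\|u\|+\delta\|r\|\le Cg_k$ once $M$ is large. The claim then follows from $|E|\le C\delta\|r\|(\|u\|+\delta\|r\|)$.

Since $\Delta_k\ge g_kf\ge M\delta g_k\|r\|$, we can fix $M=M(\mu)$ so that
\begin{equation}\label{drop}
\Psi_{k+1}\le\Psi_k-\Delta_k/2 .
\end{equation}

\emph{Small switches.} Suppose $f<M\delta\|r\|$. By Lemma \ref{mono} and \eqref{switch}, $\Delta_k\le f^2\le C\delta^2\Phi_k\le\Phi_k/2$ and $\Psi_{k+1}\le\|P_{j'}r\|^2\le C\delta^2\Phi_k$. Hence $\Psi_{k+1}\le K\delta^2\Phi_{k+1}$ for some $K=K(\mu)$.

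\emph{Induction.} As $y\perp U$, we have $\Phi_0\ge1-\delta^2$ and $\Psi_0\le C\delta^2$. Enlarge $K$ so that $\Psi_0\le K\delta^2\Phi_0$, and require $K\delta_0^2\le1/2$. A small switch restores the inequality $\Psi_k\le K\delta^2\Phi_k$, and a large one preserves it by \eqref{drop}. So it holds for all $k$. At a large switch, \eqref{drop} now gives $\Delta_k\le2\Psi_k\le2K\delta^2\Phi_k$. Thus $\Phi_{k+1}\ge(1-C\delta^2)\Phi_k$ at every iteration, and $\|r^k\|^2\ge\Phi_k$.
\end{proof}

\begin{example}[One redundant predictor]\label{ex}
In $\mathbb R^3$, with $\eta=\sqrt{(1-\delta^2)/2}$, take $y=(0,0,1)$ and
\[
X_1=(1,0,0),\quad X_2=\tfrac1{\sqrt2}(1,1,0),\quad X_3=(0,1,0),\quad X_4=(-\eta,\eta,\delta).
\]
This design is $(1/\sqrt2,\delta)$-planar. For any $r$ we have $|r_1|,|r_2|\le f(r)$ and $\delta|r_3|\le(1+\sqrt2)f(r)$. Hence, with or without $X_2$,
\begin{equation}\label{sharp}
f(r)\ge\delta\|r\|/3 ,
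\end{equation}
and $\kappa=(\sigma_1/\sigma_3)^2=\Theta(\delta^{-2})$. By \eqref{sharp}, line-search gives $\|r^k\|^2\le(1-\delta^2/9)^k$. By Theorem \ref{even}, no step-sizes improve this exponent by more than a constant factor. Yet if the redundant column $X_2$ is deleted, the next theorem reaches the exact solution in $O(\sqrt\kappa)$ iterations.
\end{example}

\subsection{Three Predictors Can Always Be Accelerated}
\begin{theorem}[Acceleration]\label{three}
If $X$ has rank at most two, nonnegative step-sizes can reach $r=0$ in two iterations. If $p=3$ and $X$ has rank three, then however ties are broken:
\begin{enumerate}
\item[(i)] nonnegative step-sizes can reach $r=0$ in at most $5+3/\sigma_3(X)$ iterations;
\item[(ii)] for each $k\ge6$, nonnegative step-sizes can achieve $\min_{i\le k}f(r^i)\le\sqrt3/(k-5)$.
\end{enumerate}
\end{theorem}

\begin{proof}
A negative step makes the selected column strictly better than every column not parallel to it, and moves away from the origin. So a step is nonnegative if it ends at the origin, or at a point where a non-parallel column is greedy. All steps below are of this kind.

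In rank at most two, either $y$ is parallel to $X_{j_0}$, or the first line contains a multiple of a column not parallel to $X_{j_0}$. One step from there reaches $0$.

Now let $X$ have three independent columns. Put $G=X^TX$, and write points as $Xb$. A line with direction $X_j$ has \emph{type} $j$, and its \emph{base point} $q$ is its point with $b_j=0$. Call the line \emph{blocked} if $q\ne0$ and $j$ is greedy at $q$. From a line that is not blocked we finish in three steps: move to $q$, zero the coefficient of the column selected there, and then zero the last coefficient.

So assume that the first line is blocked. Its base point has two nonzero coefficients, since only $i$ is greedy at a nonzero multiple of $X_i$. After relabeling and changing signs, the line has type $1$, its base point is $q=b_2X_2+b_3X_3$ with $b_2,b_3>0$, and $-X_1$ is greedy at $q$.

\emph{The step-size rule.} Suppose the current line has type $j$, its other two coefficients are positive, and $-X_j$ is greedy at its base point. The points of the line where $-X_j$ is greedy form a ray $b_j\le\bar b$, with $\bar b\ge0$. At its endpoint $\bar r$, another signed column is also greedy. By Lemma \ref{orthant}, any such column has a plus sign. Step to $\bar r+\eta X_j$ for a small $\eta>0$. At this point all coefficients are positive, and the algorithm selects a column $+X_i$ with $i\ne j$ and $c_i(\bar r)=-c_j(\bar r)>0$.

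On the new line, both $c_i$ and $c_i+c_j$ increase strictly with $b_i$. The latter vanishes at $\bar r+\eta(X_j-X_i)$, where $b_i>0$ and $c_i>0$ if $\eta$ is small. So $c_i+c_j<0$ at the new base point, and $+X_i$ is not greedy there. If the new line is blocked, it therefore satisfies our supposition. At the endpoint of its ray we have $c_i<0$, so again $c_i+c_j<0$ and $+X_j$ is not greedy. The following line thus has the third type. Until we meet a line that is not blocked, the types are cyclic, say $1,2,3,1,\dots$.

\emph{Parallel transport.} For $\eta=0$, the points of the old and new lines nearest to the origin are $z=\bar r+f(\bar r)X_j$ and $z'=\bar r-f(\bar r)X_i$. Since $z'\perp X_i$,
\[
z'=z-\frac{X_i^Tz}{1+G_{ij}}(X_i+X_j).
\]
This is parallel transport on the unit sphere along the geodesic from $X_j$ to $X_i$. Taking $\eta>0$ perturbs $z'$ by at most $\eta$. By the Gauss--Bonnet theorem, three successive transports rotate the plane $X_1^\perp$ through the area $\Omega\in(0,2\pi)$ of the spherical triangle $X_1X_2X_3$.

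Euler's formula for this area \cite{Eriksson} is
\[
\cot(\Omega/2)=(1+G_{12}+G_{13}+G_{23})/\sqrt{\det G}.
\]
Its numerator is not positive. Indeed, if $b_2\ge b_3$ at the first base point $q$, then
\[
0\ge(X_1+X_2)^Tq=b_3(1+G_{12}+G_{13}+G_{23})+(b_2-b_3)(1+G_{12}),
\]
and the case $b_3\ge b_2$ is symmetric. So $\Omega\ge\pi$. Let $o$ be the unit vector with $c_1(o)=c_2(o)=c_3(o)=:\delta>0$. Then $\sqrt3\,\delta=\|X^To\|\ge\sigma_3(X)$. The triangle lies in the cap $\{x:o^Tx\ge\delta\}$, which has area $2\pi(1-\delta)$. Consequently $\delta\le1/2$, and each cycle is a rotation, in a fixed sense, through
\[
\theta=2\pi-\Omega\in[2\pi\delta,\pi].
\]

\emph{Counting iterations.} Every line of type $1$ visited by the rule has $b_2,b_3>0$. Its nearest point therefore lies in a fixed sector of $X_1^\perp$ of opening $\psi<\pi$. Choose the numbers $\eta$ so that the angular perturbations sum to less than $\pi-\psi$. Since $\theta\le\pi$, a cycle cannot carry a point around the outside of the sector and back into it. If lines of type $1$ occur at iterations $0,3,\dots,3N$, it follows that $N\theta<\pi$, so $N<1/(2\delta)$. For the last such $N$, a line that is not blocked occurs by iteration $3N+2$. We finish in at most $5+3/(2\delta)$ iterations, which proves (i).

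\emph{Proof of (ii).} If $3/(2\delta)\le k-5$, use the run just described. Otherwise we reach a multiple of $o$ in two steps, as follows. The plane $\operatorname{span}(X_1,q)$ separates $X_2$ from $X_3$, so it meets one of the segments $[o,X_2]$ and $[o,X_3]$. Say it meets the first, at $x$. The index $2$ is greedy at $x$, and is the only greedy index unless $x=o$. In particular $x$ is not parallel to $X_1$, so a multiple of $x$ lies on the first line. Step to it and, if $x\ne o$, then step along $X_2$ to a multiple $r$ of $o$. There $f(r)=\delta\|r\|$, and $(1-\delta^2)\|r\|^2\le1$ by Lemma \ref{mono}. Hence $f(r)\le2\delta/\sqrt3\le\sqrt3/(k-5)$.
\end{proof}

We can now answer the question of the introduction for every number of predictors.

\begin{theorem}[Complexity under the best step-sizes]\label{main}
We have $V_1(k)=V_2(k)=0$ for $k\ge2$. There is an absolute constant $c>0$ such that, for all $k\ge6$,
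\[
\frac1{72k}\le V_3(k)\le\frac{\sqrt3}{k-5},\qquad\qquad \frac c{\sqrt{k+1}}\le V_p(k)\le\frac1{\sqrt{k+1}}\quad(p\ge4).
\]
\end{theorem}

\begin{proof}
The upper bounds are in Theorems \ref{known} and \ref{three}.

For $p=4$, take Example \ref{ex} with $\delta=c_0/\sqrt{k+1}$ and $c_0$ a small absolute constant. Theorem \ref{even} gives $\|r^i\|\ge1/2$ for all $i\le k$, and \eqref{sharp} gives $f(r^i)\ge\delta/6$. For $p>4$, repeat a column. This does not change the possible sequences of residuals.

For $p=3$, delete $X_2$ and take $\delta=1/(12k)$. We have $y^Tz^0=1-\delta^2$. At a switch, $z^{i+1}-z^i=c_jX_j-c_{j'}X_{j'}$, and $\|r\|\le2.65$ by Lemma \ref{mono}. So $y^Tz^i$ changes by at most $5.3\delta$ per iteration. For $i\le k$ this gives $\|r^i\|\ge y^Tz^i\ge1/2$, and \eqref{sharp} gives $f(r^i)\ge1/(72k)$.
\end{proof}

By the equivalence in \cite{FGM13}, these runs are runs of subgradient descent on $f$. Example \ref{ex} thus gives, for each $k$, a polyhedral norm on $\mathbb R^3$ on which subgradient descent with extreme subgradients has error $\Omega(1/\sqrt k)$ under all step-sizes. Cutting-plane methods converge geometrically in this dimension \cite{NY}. The subgradients carry enough information for a fast method, and the slow rate comes from having to move along them.

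\appendix
\section{Appendix}
\begin{lemma}\label{geometry}
The inequalities \eqref{switch} hold at every switch on a $(\mu,\delta)$-planar design.
\end{lemma}
\begin{proof}
For every $i$ we have $|a_i^Tu-c_i|\le2\delta\|r\|$. The vectors $a_j$ and $a_{j'}$ span $U$, and $|a_j^Ta_{j'}|\le(1+\mu)/2$. This gives the first inequality.

If the switch is not adjacent, some $a_i$ lies strictly inside the shorter arc between $a_j$ and $a_{j'}$, at angles $\phi,\phi'\ge1/C$ from its ends. Then $a_i=\beta a_j+\gamma a_{j'}$ with $0<\beta,\gamma\le C$, and
\[
\beta+\gamma=\frac{\cos((\phi-\phi')/2)}{\cos((\phi+\phi')/2)}\ge1+2\sin\frac\phi2\sin\frac{\phi'}2\ge1+\frac1C .
\]
The second inequality follows from $f\ge c_i\ge(\beta+\gamma)f-\beta g_k-C\delta\|r\|$.
\end{proof}

\begin{lemma}\label{orthant}
Let $X_1,X_2,X_3$ be independent unit vectors, and let $r=Xb\ne0$ with $b\ge0$. At most one of $-X_1,-X_2,-X_3$ is greedy at $r$.
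\end{lemma}
\begin{proof}
Suppose $-X_1$ and $-X_2$ are greedy, and put $s=b_1X_1+b_2X_2$. Then $s\ne0$, since otherwise only $X_3$ would be greedy. We have $r^Ts=-(b_1+b_2)f(r)\le-\|s\|f(r)$ and $r^TX_3\le f(r)$. Therefore
\[
0\ge r^T\Big(X_3+\frac s{\|s\|}\Big)=(b_3+\|s\|)\Big(1+\frac{X_3^Ts}{\|s\|}\Big)>0,
\]
a contradiction.
\end{proof}

\end{document}
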